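# Multiplicity of Optimal Synthesis in Sub-Riemannian Problems beyond the Lie Group SH(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sub-Riemannian problem on SH(2), any two points are joined by at most two minimizers. We show that no choice of metric extends this property to motion groups in higher dimensions, or to all systems with two controls. Let a rank $r\ge2$ distribution on a manifold of dimension $r(r+1)/2$ have step two at $q_0$. Then, for every smooth metric, every sufficiently small sphere about $q_0$ contains a point reached by at least $\lfloor r^2/4\rfloor+1$ minimizers. For each $n\ge3$ we also construct a polynomial rank two distribution on $\mathbb R^n$ such that, for every smooth metric, every sufficiently small sphere about the origin contains a point reached by at least $n$ normal minimizers. For normal minimizers of analytic distributions, the number $n$ is best possible.

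## 1 Introduction

This work concerns the number of values that an optimal synthesis must take. Butt, Sachkov and Bhatti [1] solved the sub-Riemannian problem on SH(2), the motion group of the pseudo-Euclidean plane, and found that the synthesis is at most two-valued. The Heisenberg group has locally the same distribution, yet some of its points are reached by a circle of minimizers. So a good choice of metric can reduce an infinite family to a pair. We ask how far such a reduction is possible for other distributions.

For contact structures in dimension three, points with two minimizers accumulate at the initial point [2], and generic local cut loci were described in [3], [4]. Lerario and Rizzi [5] proved that nearby points of a contact manifold can be joined by arbitrarily many geodesics, but these need not be minimizing. Free Carnot groups of step two have continuous families of minimizers [6], [7], which come from isometries of one particular metric. Topological lower bounds are known for geodesic complexity [8], [9], which counts continuous selection rules rather than minimizers. We know of no earlier local lower bound on the number of minimizers that grows with the dimension and holds for all metrics on a distribution.

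We prove two such bounds. The first, $\lfloor r^2/4\rfloor+1$, holds for free distributions of step two and rank $r$ (Theorem 3.1). It covers the motion group of every pseudo-Euclidean space of dimension $r\ge2$. It gives 2 for SH(2), 3 for SE(3) and 5 for the Poincaré group. The second bound, $n$, holds at the origin for a polynomial system with two controls in $\mathbb R^n$ (Theorem 5.1).

Conversely, an analytic metric in dimension $n$ can be changed conformally so that, on almost every sphere about a given point, each point is reached by at most $n$ normal minimizers (Theorem 4.1). Thus the second bound is exact for normal minimizers, and the first is asymptotically within a factor of two of the optimum.

The dimension count behind Theorem 4.1 is familiar from Riemannian and Lagrangian problems [10], [11]. The lower bounds use approximate selections in the manner of Cellina [12]. Quasi-homogeneous systems with unequal weights of the controls, as in Section 5, were used for a different purpose in [13].

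Section 2 states the problem and lists the facts we use. Sections 3, 4 and 5 prove the three theorems, and Section 6 combines them.

## 2 Previous Work

### 2.1 Problem Statement

Let $\Delta$ be a smooth bracket generating distribution of constant rank on a connected $n$-manifold $M$, and let $q_0\in M$. A *metric* is a smooth inner product $g$ on $\Delta$; no invariance is assumed. We write $d(q)$ for the distance from $q_0$ to $q$ and put $S_\rho=\{d=\rho\}$. Minimizers start at $q_0$ and have constant speed on $[0,1]$. A minimizer is *normal* if it is the projection of a trajectory of the sub-Riemannian Hamiltonian. Define

$$\operatorname{mult}(\Delta,q_0)=\min_g\ \liminf_{\rho\to0}\ \sup_{q\in S_\rho}\ \#\{\text{normal minimizers ending at }q\}.\tag{2.1}$$

A distribution of rank $r\ge2$ is *free of step two* at $q_0$ if $n=r(r+1)/2$ and $\Delta+[\Delta,\Delta]=TM$ at $q_0$.

For example, take the motion group of $\mathbb R^r$ with a nondegenerate quadratic form of any signature, and an orthogonal basis $e_1,\dots,e_r$. Let $\Delta$ be the left-invariant distribution spanned by the translation along $e_1$ and the (possibly hyperbolic) rotations in the planes $(e_1,e_j)$. The first brackets give the remaining translations and rotations, so $\Delta$ is free of step two. Signature $(1,1)$ gives the system of [1]:

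$$\dot x=u_1\cosh z,\qquad \dot y=u_1\sinh z,\qquad \dot z=u_2 .$$

### 2.2 Known Results

**K1** ([1], Theorem 4.3). On SH(2) with the metric $u_1^2+u_2^2$, each point is reached by at most two minimizers.

**K2** ([2], Chapters 3 and 8). The distance is continuous. For small $\rho$, every point of $\{d\le\rho\}$ is reached by a minimizer, and the controls of all these minimizers form a compact subset of $L^2$. The endpoint mapping is smooth and weakly sequentially continuous. A minimizer at which it is a submersion is normal.

**K3** ([2], Chapter 12). In step two all minimizers are normal.

**K4** ([14]; [2], Chapter 10). Let $\Delta$ be free of step two at $q_0$, with an orthonormal frame $X_1,\dots,X_r$. There are coordinates $(x,A)\in\mathbb R^r\times\Lambda^2\mathbb R^r$ centered at $q_0$ with the following property. Put $\delta_\varepsilon(x,A)=(\varepsilon x,\varepsilon^2A)$. As $\varepsilon\to0$, the fields $\varepsilon(\delta_{1/\varepsilon})_*X_j$ converge in $C^\infty_{\rm loc}$ to those of the problem

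$$\dot x=u,\qquad \dot A=\tfrac12\,x\wedge u,\qquad J(u)=\tfrac12\|u\|^2_{L^2}\to\min ,\tag{2.2}$$

and $\varepsilon^{-1}d\circ\delta_\varepsilon$ converges locally uniformly to the distance $\hat d$ from the origin in (2.2).

We use the following consequence of K4. Let $\varepsilon_i\to0$ and $Q_i\to Q$, and let $\varepsilon_iu_i$ be a minimizing control for $\delta_{\varepsilon_i}Q_i$. Then a subsequence of $u_i$ converges in $L^2$ to a minimizing control for $Q$ in (2.2). Indeed, a weak limit steers (2.2) to $Q$, while $\|u_i\|\to\hat d(Q)$.

## 3 Lower Bound for Free Distributions of Step Two

The argument has three steps.

1. We show that a nonzero Euler class forces certain equations for a probability measure on minimizers to have a solution.
2. We attach nonzero complex amplitudes to the minimizers ending in a suitable family of points.
3. From these amplitudes we build equations that no measure with few atoms can satisfy.

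### 3.1 Measures on the Set of Minimizers

Let $B$ be a compact manifold with boundary, and let $\Gamma\subset B\times L^2$ be a compact set whose fibers $\Gamma_b$ are all nonempty. Let $U$ be the projection of $\Gamma$ to $L^2$, and $\mathcal P(U)$ the compact space of probability measures on $U$. The set

$$\widehat\Gamma=\{(b,\mu)\in B\times\mathcal P(U)\mid \mu(\Gamma_b)=1\}$$

is compact.

Let $V\to B$ be an oriented vector bundle, with a section $\sigma^0$ that has no zeros on $\partial B$. The relative Euler class $e(V,\sigma^0)\in H^*(B,\partial B;\mathbb Z)$ is the pullback of the Thom class [15] by $\sigma^0$.

**Lemma 3.1.** *Suppose $e(V,\sigma^0)\ne0$. Let $\sigma(b,\mu)\in V_b$ be continuous on $B\times\mathcal P(U)$, and assume that*

$$\sigma(b,\mu)+\tau\sigma^0(b)\ne0\quad\text{for }(b,\mu)\in\widehat\Gamma,\ b\in\partial B,\ \tau>0.\tag{3.1}$$

*Then $\sigma$ vanishes at some point of $\widehat\Gamma$.*

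*Proof.* Take a finite partition of unity $\{\chi_\alpha\}$ on $B$ with supports of diameter less than $1/i$. Choose $b_\alpha\in\operatorname{supp}\chi_\alpha$ and $u_\alpha\in\Gamma_{b_\alpha}$. Let $\mu^i_b$ be the measure with masses $\chi_\alpha(b)$ at the points $u_\alpha$. It depends continuously on $b$. Since $\Gamma$ is closed, every limit point of a sequence $(b_i,\mu^i_{b_i})$ lies in $\widehat\Gamma$.

Suppose that $\sigma$ has no zero on $\widehat\Gamma$. By (3.1), at points of $\widehat\Gamma$ over $\partial B$ the segment from $\sigma$ to $\sigma^0$ misses zero. Hence, for large $i$, the section $b\mapsto\sigma(b,\mu_b^i)$ has no zeros on $B$, and on $\partial B$ it is linearly homotopic to $\sigma^0$ through sections without zeros. Then $e(V,\sigma^0)=0$, a contradiction. $\square$

### 3.2 Minimizers in the Nilpotent Approximation

Put $k=\lfloor r/2\rfloor$. Let $F$ be the manifold of tuples $\Pi=(\Pi_1,\dots,\Pi_k)$ of mutually orthogonal oriented planes in $\mathbb R^r$. We regard $\Pi_j$ both as a unit bivector and as a complex line, on which $\mathbf i$ acts by the positive quarter turn. Fix $a_1>\dots>a_k>0$ and put $A(\Pi)=\sum a_j\Pi_j$. The first assertion of the next lemma goes back to Brockett [6].

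**Lemma 3.2.** *The minimizing controls for $(0,A(\Pi))$ in (2.2) are*

$$u(t)=\sum_{j=1}^k e^{2\pi\mathbf i jt}c_j,\qquad c_j\in\Pi_j,\quad |c_j|^2=4\pi ja_j.\tag{3.2}$$

*At each of them the endpoint mapping is a submersion, and the $x$-component of the Lagrange multiplier is $u(0)$.*

*Proof.* By K3, a minimizing control has the form $e^{tW}u(0)$ with $W$ skew-symmetric. It is therefore the sum of a constant and of circular motions with distinct frequencies, all in mutually orthogonal subspaces. The condition $x(1)=0$ removes the constant and makes the frequencies $2\pi m_j$, with distinct positive integers $m_j$.

A motion with amplitude $c_j$ contributes $|c_j|^2/(4\pi m_j)$ times its plane to $A(1)$, and the mixed terms vanish. Since the $a_j$ are distinct, the planes are the $\Pi_j$, and $\|u\|^2=4\pi\sum m_ja_j$. This is least exactly when $m_j=j$.

As $x(1)=0$, the differential of the endpoint mapping is $w\mapsto(\int w,\int x\wedge w)$. A covector annihilating its image gives an identity $p+Wx(t)\equiv0$ with $W$ skew-symmetric. Then $p=0$, and $W$ vanishes on $\bigoplus\Pi_j$. This subspace has codimension at most one, so $W=0$. Finally, the multiplier rule reads $u(t)=p+Wx(t)$, whence $p=u(0)$. $\square$

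Define the polydisc bundle and the amplitudes

$$D=\{(\Pi,v)\mid \Pi\in F,\ v_j\in\Pi_j,\ |v_j|\le1\},\qquad
\theta_j(\Pi,u)=-\int_0^1e^{-2\pi\mathbf i jt}\operatorname{pr}_{\Pi_j}u(t)\,dt\in\Pi_j .$$

**Lemma 3.3.** *For sufficiently small $\eta>0$ and all $(\Pi,v)\in D$, every minimizing control in (2.2) for the point $Q(\Pi,v)=(\eta\sum v_j,A(\Pi))$ satisfies*

$$\theta_j\neq0\ \text{ for all }j,\qquad \angle(\theta_j,v_j)<\frac{\pi}{2k}\ \text{ whenever }|v_j|=1.\tag{3.3}$$

*Proof.* By $O(r)$-symmetry we may fix $\Pi$. Take $\eta_i\to0$, $v^i\to v$, and corresponding minimizing controls $u_i$. On a subsequence, $u_i$ converges in $L^2$ to a control $u$ of the form (3.2). Let $u'$ be any control (3.2), and put $\bar v=\sum v_j$.

By Lemma 3.2 and the implicit function theorem, we can change $u_i$ by $O(\eta_i)$ so that it steers to $(0,A(\Pi))$. We can also change $u'$ by $O(\eta_i)$ so that it has the same endpoint as $u_i$. Minimality and the multiplier rule give

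$$J(u)\le J(u_i)-\eta_i\langle u(0),\bar v\rangle+o(\eta_i),\qquad
J(u_i)\le J(u')+\eta_i\langle u'(0),\bar v\rangle+o(\eta_i).$$

Since $J(u)=J(u')$, the control $u$ minimizes $\sum\langle c_j,v_j\rangle$ over the torus (3.2). So the nonzero vector $\theta_j(\Pi,u)=-c_j$ is a positive multiple of $v_j$ whenever $v_j\ne0$. Thus (3.3) holds for large $i$, and there can be no sequence of counterexamples. $\square$

### 3.3 Number of Minimizers

**Theorem 3.1.** *Let $\Delta$ have rank $r\ge2$ and be free of step two at $q_0$. For every metric and all sufficiently small $\rho>0$, some point of $S_\rho$ is reached by at least $\lfloor r^2/4\rfloor+1$ minimizers.*

*Proof.* Put $N=k(r-k)=\lfloor r^2/4\rfloor$, and fix $\eta$ as in Lemma 3.3.

(1) *The family of endpoints.* Let $B=D\times[\rho/2,2\rho]$. For $b=(\Pi,v,s)\in B$ put

$$\varepsilon=s/\hat d(Q(\Pi,v)),\qquad q(b)=\delta_\varepsilon Q(\Pi,v).$$

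Let $\Gamma_b$ consist of those $u$ for which $\varepsilon u$ is a minimizing control for $q(b)$. Take $\rho$ small. By K2, $\Gamma$ is compact with nonempty fibers. By K4, the open conditions (3.3) hold on $\Gamma$, and $d(q(b))/s$ is uniformly close to 1.

(2) *The Euler class.* Let $L_j$ be the complex line bundle with fiber $\Pi_j$, and $e_j$ its Euler class. Since $\sum_{j\le k}(r-2j)=N-k$, we can choose indices $\iota(1),\dots,\iota(N)$ so that $\iota(j)=j$ for $j\le k$ and each $j\le k$ occurs $r-2j$ more times. Put

$$V=\bigoplus_{j=1}^N L_{\iota(j)}^{\otimes j}\oplus\mathbb R,\qquad
\sigma^0=(v_1,v_2^{\otimes2},\dots,v_k^{\otimes k},0,\dots,0,s-\rho).$$

The nonzero components of $\sigma^0$ define a mapping of degree $k!$ on each fiber of the disc bundle $B\to F$. If $\Theta$ is the Thom class of that bundle, it follows that

$$e(V,\sigma^0)=\pm N!\ \Theta\smile\prod_{j=1}^k e_j^{\,r-2j}.$$

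Choosing the planes one at a time represents $F$ as an iterated bundle. The $j$-th fiber is the Grassmannian of oriented planes in $\mathbb R^{r-2j+2}$. This is a complex quadric of dimension $r-2j$ (two points if $r=2j$), and $e_j$ restricts to its hyperplane class up to sign. Integration along the fibers gives $\int_F\prod e_j^{r-2j}=\pm2^k$. By the Thom isomorphism, $e(V,\sigma^0)\ne0$.

(3) *The equations.* Write $\theta_j(u)$ for $\theta_j(\Pi,u)$. For $1\le j\le N$ define

$$\sigma_j(b,\mu)=\int_{U^j}\ \prod_{\alpha<\beta}\|u_\alpha-u_\beta\|\ \ \theta_{\iota(j)}(u_1)\otimes\dots\otimes\theta_{\iota(j)}(u_j)\ d\mu(u_1)\cdots d\mu(u_j),$$

and put $\sigma=(\sigma_1,\dots,\sigma_N,\ d(q(b))-\rho)$.

We check (3.1). If $|v_j|=1$ for some $j\le k$, then (3.3) gives $\operatorname{Re}(\sigma_j/v_j^{\otimes j})\ge0$. If $s=\rho/2$ or $s=2\rho$, the last components of $\sigma$ and $\sigma^0$ have the same sign. So Lemma 3.1 provides $(b,\mu)\in\widehat\Gamma$ with $\sigma(b,\mu)=0$. In particular, $q(b)\in S_\rho$.

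Suppose that the support of $\mu$ consists of exactly $j\le N$ points. Then only the $j!$ orderings of these points contribute to $\sigma_j$. Their contributions are equal, because $\Pi_{\iota(j)}$ is a complex line, and they are nonzero by (3.3). Hence $\sigma_j\ne0$, a contradiction. Therefore $\Gamma_b$ has more than $N$ elements. $\square$

## 4 Upper Bound on the Number of Normal Minimizers

**Theorem 4.1.** *Let $(M,\Delta,g)$ be real analytic of dimension $n$, and let $q_0\in M$ and $0<\varepsilon<1$. There is an analytic function $f$ with $|f-1|<\varepsilon$ such that, for the metric $f^2g$:*

1. *every point is reached from $q_0$ by at most $n+1$ normal minimizers;*
2. *for almost every $\rho>0$, every point of $S_\rho$ is reached by at most $n$ normal minimizers.*

*Proof.* Embed $M$ analytically in a Euclidean space [16]. Enumerate the functions $\cos\langle k,\cdot\rangle$ and $\sin\langle k,\cdot\rangle$ with rational frequency vectors $k$. Multiply the $j$-th one, of frequency $k_j$, by $\varepsilon_j>0$, where $\sum\varepsilon_je^{|k_j|}<\varepsilon$, and call the result $\phi_j$. For $c\in[-1,1]^{\mathbb N}$ the function $f_c=1+\sum c_j\phi_j$ is analytic, and $|f_c-1|<\varepsilon$. We show that almost every $c$, for the uniform product measure, is suitable.

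For a curve $\gamma$ put $I^K(\gamma)=(\int_\gamma\phi_j\,ds_g)_{j\le K}$. Distinct normal minimizers with a common endpoint are injective analytic arcs. They can meet only at equal parameter values, hence at finitely many points. So their arclength measures are linearly independent. The span of the $\phi_j$ is uniformly dense on compact sets. Therefore, for any finite set of such minimizers, the vectors $I^K$ are linearly independent for some $K$.

Let $Z_{K,m}$ be the set of pairs $(c,\rho)$ for which $f_c^2g$ has $m$ normal geodesics from $q_0$ of length $\rho>0$, with a common endpoint and linearly independent vectors $I^K$. This set is $\sigma$-compact, hence measurable. By Fubini's theorem it suffices to fix $K$ and all $c_j$ with $j>K$, and to prove that the following sets of $c=(c_1,\dots,c_K)\in(-1,1)^K$ are null:

- (a) the set of $c$ with $(c,\rho)\in Z_{K,n+2}$ for some $\rho$;
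- (b) the set of $c$ with $(c,\rho)\in Z_{K,n+1}$, for a fixed $\rho$.

Put $m=n+2$ in case (a) and $m=n+1$ in case (b). For initial covectors $\lambda_1,\dots,\lambda_m$, let $\gamma_i$ be the geodesics, $q_i$ their endpoints, $\ell_i$ their lengths, and $p_i$ their final covectors divided by $\ell_i$. These depend smoothly on $(c,\lambda_i)$, and the first variation formula is

$$d\ell_i=\langle p_i,dq_i\rangle+\langle I^K(\gamma_i),dc\rangle .$$

Work in one of countably many charts containing the endpoints. Introduce further variables $q\in\mathbb R^n$ and $a\in\mathbb R^m$, and in case (a) treat $\rho$ as a variable too. Consider

$$W=\sum_{i=1}^m a_i\big(\ell_i-\rho-\langle p_i,q_i-q\rangle\big).$$

At a point where all $q_i=q$ and all $\ell_i=\rho$, we have $W=0$ and

$$dW=\Big\langle\sum a_iI^K(\gamma_i),dc\Big\rangle+\Big\langle\sum a_ip_i,dq\Big\rangle-\Big(\sum a_i\Big)d\rho .$$

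We can choose $a\neq0$ with $\sum a_ip_i=0$, and in case (a) also with $\sum a_i=0$. By independence of the vectors $I^K(\gamma_i)$, the form $dW$ is then a nonzero combination of the $dc_j$ alone. Thus $c$ is a critical value of the projection of the smooth hypersurface $\{W=0,\ dW\ne0\}$ to $\mathbb R^K$. Sard's theorem completes the proof. $\square$

## 5 A System with Two Controls Attaining the Upper Bound

Let $n\ge3$ and $\nu=n-2$. On $\mathbb R^n$, with coordinates $(y,\xi_1,\dots,\xi_\nu,z)$ and $q_0=0$, let $\Delta_n$ be the distribution of the system

$$\dot y=u_1,\qquad\dot\xi_1=u_2,\qquad\dot\xi_{j+1}=\xi_ju_1\ \ (1\le j<\nu),\qquad\dot z=P(y,\xi)u_1,\tag{5.1}$$

where

$$P=l_0^{6m}+\sum_{j=1}^\nu l_j^{2m},\qquad l_0=y^a\xi_1,\qquad l_j=y^{3a+3}\xi_1+y^{3a+4-j}\xi_j\quad(j\ge1).$$

The positive integers $a$ and $m$ depend only on $n$ and are chosen below.

Let $X_1,X_2$ be the vector fields of (5.1). We have $(\operatorname{ad}X_2)^{6m}X_1=(6m)!\,y^{6ma}\partial_z$, and further brackets with $X_1$ give $\partial_z$. Modulo $\partial_z$, the fields $(\operatorname{ad}X_1)^{j-1}X_2$ equal $\pm\partial_{\xi_j}$. So $\Delta_n$ is bracket generating.

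Let $D_s$ be the dilation that gives $y$, $\xi_j$, $z$ the weights $1$, $j+\frac12$, $1+m(6a+9)$. It maps the trajectory with control $(v_1,v_2)$ to the trajectory with control $(sv_1,s^{3/2}v_2)$.

We first study a problem in a Hilbert space and separate its solutions into classes. We then show that this problem is the limit under $D_s$ of the sub-Riemannian problem, whatever the metric.

### 5.1 The Limit Problem

Let $H=\{x\in H^1[0,1]\mid x(0)=0\}$, with $\|x\|=\|x'\|_{L^2}$. The control $(1,x')$ produces

$$y=t,\qquad\xi_j(t)=\int_0^t\frac{(t-\tau)^{j-1}}{(j-1)!}\,x'(\tau)\,d\tau .$$

Write $l_{j,t}(x)=l_j(t,\xi(t))$. Truncated powers are linearly independent, and therefore so are the functionals $l_{j,t}$ with $1\le j\le\nu$ and $0<t\le1$.

Put $E=(l_{1,1},\dots,l_{\nu,1})$ and $H_0=\ker E$. The space $H_0^\perp$ consists of polynomials. For $w\in\mathbb R^\nu$, let $x_w\in H_0^\perp$ be the solution of $Ex=w$. None of these objects depends on $a$.

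For $j\ge1$, the function $t^{-(3a+4-\nu)}l_{j,t}(x_w)$ is a polynomial in $t$. It is linear in $w$, independent of $a$, and equal to $w_j$ at $t=1$. On $(0,1]$ its modulus is thus at most $(1+C(1-t))|w|_\infty\le t^{-C}|w|_\infty$, for a constant $C=C(n)\geq 0$. Fix $a\ge1$ with $3a+4-\nu\ge C+1$. Then

$$|l_{j,t}(x_w)|\le t\,|w|_\infty,\qquad 1\le j\le\nu,\quad 0\le t\le1.\tag{5.2}$$

Consider the convex functionals

$$G_m(x)=\Big(\int_0^1P(t,\xi(t))\,dt\Big)^{1/(2m)},\qquad
G_\infty(x)=\max_{0\le t\le 1}\max\big(|l_{0,t}(x)|^3,|l_{1,t}(x)|,\dots,|l_{\nu,t}(x)|\big).$$

If $x_i\to x$ weakly and $m_i\to m\le\infty$, then $G_{m_i}(x_i)\to G_m(x)$, because the functions $\xi$ converge uniformly. For $m\le\infty$ and $G_m(x_w)<R$ we pose the problem

$$\mathcal A_m(w,R):\qquad\|x\|\to\min,\qquad Ex=w,\qquad G_m(x)=R .$$

**Lemma 5.1.** *This problem has a solution. If $m<\infty$, then $(E,G_m)$ is a submersion at every feasible point. If $(m_i,w^i,R_i)\to(m,w,R)$ and $G_m(x_w)<R$, then:*

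1. *every feasible point of $\mathcal A_m(w,R)$ is a strong limit of feasible points of $\mathcal A_{m_i}(w^i,R_i)$;*
2. *every sequence of solutions of $\mathcal A_{m_i}(w^i,R_i)$ has a subsequence converging strongly to a solution of $\mathcal A_m(w,R)$.*

*Proof.* The functional $G_m$ is unbounded on each ray in $x_w+H_0$, so feasible points exist. Weak compactness then gives a solution.

Let $x=x_w+h$ be feasible. The convex function $G_m(x_w+\tau h)-R$ is negative for $0\le\tau<1$ and positive for $\tau>1$. For finite $m$ its derivative at $\tau=1$ is positive, which proves the submersion property. The change of sign also gives feasible points $x_{w^i}+\tau_ih$ with $\tau_i\to1$, which proves item 1.

By item 1, the upper limit of the minimal norms is at most the minimal norm in the limit problem. A weak limit of solutions is feasible. It is therefore a solution, and the norms converge. This proves item 2. $\square$

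### 5.2 Decomposition of the Set of Solutions

Put $T_0=R^{1/3}$ and $T_j=R$ for $j\ge1$. A solution $x$ of $\mathcal A_\infty(w,R)$ has the *label* $(\epsilon,j)$, where $\epsilon=\pm1$ and $0\le j\le\nu$, if $\epsilon\,l_{j,t}(x)=T_j$ for some $t$.

Let $f_{j,t}\in H_0$ represent the restriction of $l_{j,t}$ to $H_0$, and write $x=x_w+h$. Since $\|x\|^2=\|x_w\|^2+\|h\|^2$ is minimal, we have $G_\infty\le R$ on the ball of radius $\|h\|$ about $x_w$ in $x_w+H_0$. Hence

$$\psi_{\epsilon,j}(t):=\epsilon\,l_{j,t}(x_w)+\|h\|\,\|f_{j,t}\|\le T_j\qquad\text{for all }\epsilon,j,t.\tag{5.3}$$

**Lemma 5.2.** *Each solution of $\mathcal A_\infty(w,R)$ has exactly one label.*

*Proof.* A label exists because $G_\infty(x)=R$. Suppose $\epsilon\,l_{j,t}(x)=T_j$. Then $0<t<1$, since at both ends $l_{j,t}(x)=l_{j,t}(x_w)$. Moreover, equality holds in (5.3), and $h$ is a positive multiple of $\epsilon f_{j,t}$.

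The vectors $f_{j,t}$ with $j\ge1$ and $0<t<1$ are linearly independent, and $f_{1,t}=2t^{2a+3}f_{0,t}$. So two different labels could only be $(\epsilon,0)$ and $(\epsilon,1)$, attained at the same $t$.

The function $\psi_{\epsilon,0}$ is smooth on $(0,1)$, because $\|f_{0,t}\|^2$ is a polynomial that is positive there. In the case under consideration, both $\psi_{\epsilon,0}$ and $\psi_{\epsilon,1}=2t^{2a+3}\psi_{\epsilon,0}$ would have a positive maximum at the same interior point. Differentiation shows that this is impossible. $\square$

Introduce the norm $|w|_R=\max_{j,t}|l_{j,t}(x_w)|/T_j$. The inequality $G_\infty(x_w)<R$ is equivalent to $|w|_R<1$.

**Lemma 5.3.** *There are $0<R_-<1<R_+$ and $0<\eta<1$ such that, on the boundary of the topological ball*

$$\Omega=\{(w,R)\mid R_-\le R\le R_+,\ |w|_R\le1-\eta\},$$

*every label $(\epsilon,j)$ of a solution of $\mathcal A_\infty(w,R)$ satisfies:*

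1. *$j\ge1$ if $R=R_-$;*
2. *$j=0$ if $R=R_+$;*
3. *$\epsilon w_j>0$ if $j\ge1$ and $|w|_R=1-\eta$.*

*Proof.* For each of $j=0$ and $j=1$, the function $\max_t|l_{j,t}(x_w)|$ is a norm of $w$. Together with (5.3) at $t=1/2$, this gives $\|x\|\le C\min(R,R^{1/3})$ for all solutions, with $C$ independent of $(w,R)$. The label $(\epsilon,j)$ requires $T_j\le C'\|x\|$. Items 1 and 2 follow for small $R_-$ and large $R_+$.

Suppose that item 3 fails for a sequence $\eta_i\to0$. We obtain $(w^i,R_i)\to(w,R)$ with $|w|_R=1$, and solutions $x_{w^i}+h_i$ with a fixed label $(\epsilon,j)$, where $j\ge1$ and $\epsilon w^i_j\le0$.

We claim that $h_i\to0$. Choose $\epsilon'$, $j'$ and $t'>0$ with $\epsilon'l_{j',t'}(x_w)=T_{j'}$. By (5.3),

$$\limsup_i\|h_i\|\le\frac{T_{j'}-\epsilon'l_{j',t}(x_w)}{\|f_{j',t}\|},\qquad0<t<1.$$

If $t'<1$, take $t=t'$. If $t'=1$, let $t\to1$, so that the numerator is $O(1-t)$. Up to an error of norm $O(1-t)$, the functional $l_{j',t}-l_{j',1}$ is a fixed positive multiple of $x\mapsto x(t)-x(1)$. The latter has norm $\sqrt{1-t}$ on $H$ and norm $O(1-t)$ on $H_0^\perp$. Since $l_{j',1}$ vanishes on $H_0$, we get $\|f_{j',t}\|\ge c\sqrt{1-t}$ near $t=1$, with $c>0$. This proves the claim.

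Consequently $\epsilon\,l_{j,t}(x_w)=R$ for some $t$. By (5.2), $R\le t|w|_\infty\le tR$. Thus $t=1$ and $\epsilon w_j=R>0$, a contradiction. $\square$

For $m\le\infty$ let

$$\Sigma_m=\{(w,R,(1,x'))\in\Omega\times L^2\mid x\text{ solves }\mathcal A_m(w,R)\}.$$

By Lemmas 5.1 and 5.2, the labels divide $\Sigma_\infty$ into finitely many disjoint compact sets. Choose disjoint open neighborhoods of these sets, and give their points the corresponding labels. Take the neighborhoods so small that items 1–3 of Lemma 5.3 remain true, and let $\mathcal O$ be their union.

By Lemma 5.1 and compactness of $\Omega$, we can now **fix a finite $m$** such that $G_m(x_w)<R$ on $\Omega$ and $\Sigma_m\subset\mathcal O$. This completes the definition of $\Delta_n$. No metric on $\Delta_n$ has been used so far.

### 5.3 Passage to an Arbitrary Metric

Every metric on $\Delta_n$ can be written as

$$|u|_g^2=\omega(u)^2+\kappa^2u_2^2,\qquad\omega(u)=\alpha u_1+\beta u_2,$$

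with smooth functions $\alpha>0$, $\kappa>0$ and $\beta$. Put $\alpha_0=\alpha(0)$ and $c_0=\kappa(0)^2/(2\alpha_0)$. For $(w,R)\in\Omega$, let $Q(w,R)$ be the point with $y=1$, $z=R^{2m}$ and $l_j(1,\xi)=w_j$ for $1\le j\le\nu$.

**Lemma 5.4.** *Let $(w^i,R_i)\to(w,R)$ in $\Omega$, let $s_i\to0^+$, and put $q_i=D_{s_i}Q(w^i,R_i)$. Then $d(q_i)/s_i\to\alpha_0$. If $(s_iv_1^i,s_i^{3/2}v_2^i)$ are minimizing controls for $q_i$, then a subsequence of $v^i$ converges in $L^2$ to $(1,x')$, where $x$ solves $\mathcal A_m(w,R)$.*

*Proof.* We omit the index on $s$ and $v$. Put

$$\varphi=\int_0^y\alpha(\tau,0,0)\,d\tau+\beta(y,0,0)\,\xi_1 .$$

Near the origin, $\omega(u)-\dot\varphi=O((|\xi|+|z|)|u|)$. Along a trajectory from the origin with $\|u\|_{L^1}=O(s)$, we have $|\xi|+|z|=O(\|u_2\|_{L^1})$. So if such a trajectory has control $u=(sv_1,s^{3/2}v_2)$ and ends at $q_i$, its length $\ell$ satisfies

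$$\ell-\varphi(q_i)=\int_0^1\big(|u|_g-\omega(u)\big)\,dt+O\big(s^{5/2}\|v_2\|_{L^2}\big).\tag{5.4}$$

Note also that $\varphi(q_i)=\alpha_0s+o(s)$.

(1) *Upper estimate.* Let $x_*$ solve $\mathcal A_m(w,R)$. By Lemma 5.1 there are feasible points $x_i\to x_*$ of $\mathcal A_m(w^i,R_i)$. The control $(s,s^{3/2}x_i')$ steers exactly to $q_i$. For this control the integrand in (5.4) is $s\,\Phi(s^{1/2}x_i')$, where

$$\Phi(\tau)=\sqrt{(\alpha+\beta\tau)^2+\kappa^2\tau^2}-(\alpha+\beta\tau).$$

The ratio $\Phi(\tau)/\tau^2$, extended by continuity to $\tau=0$, is bounded uniformly in $\tau$ near the origin. Along our trajectories it tends to $c_0$ in measure. Since $(x_i')^2\to(x_*')^2$ in $L^1$, we obtain

$$d(q_i)\le\varphi(q_i)+s^2\big(c_0\|x_*\|^2+o(1)\big).\tag{5.5}$$

(2) *Lower estimate.* Take a minimizer. Its length $\ell$ is comparable to $s$, by (5.5) and because $y(1)=s$. As $|u|_g\equiv\ell$,

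$$|u|_g-\omega(u)=\frac{(\ell-\omega(u))^2+\kappa^2u_2^2}{2\ell}.$$

Combining this with (5.4) and (5.5) gives

$$\frac1{2\ell}\int_0^1\Big[(\ell-\omega(u))^2+\kappa^2s^3v_2^2\Big]dt\le s^2\big(c_0\|x_*\|^2+o(1)\big)+O\big(s^{5/2}\|v_2\|_{L^2}\big).\tag{5.6}$$

Therefore $v_2$ is bounded in $L^2$, and $\|\ell-\omega(u)\|_{L^2}=O(s^{3/2})$. By (5.4), $\ell/s\to\alpha_0$. Since $\omega(u)/s=\alpha v_1+\beta s^{1/2}v_2$, it follows that $v_1\to1$ in $L^2$. Dividing (5.6) by $s^2$ gives $\limsup\|v_2\|_{L^2}\le\|x_*\|$.

The control $v$ steers (5.1) to $Q(w^i,R_i)$. So any weak limit $x'$ of $v_2$ defines a feasible point $x$ of $\mathcal A_m(w,R)$. By the last inequality, $x$ is a solution and the convergence is strong. $\square$

### 5.4 Number of Minimizers

**Theorem 5.1.** *Let $n\ge3$. For every metric on $\Delta_n$ and all sufficiently small $\rho>0$, some point of the sphere $S_\rho$ about the origin is reached by at least $n$ normal minimizers.*

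*Proof.* Let $B=\Omega\times[\rho/2,2\rho]$. For $b=(w,R,s)$ put $q(b)=D_{s/\alpha_0}Q(w,R)$. Let $\Gamma_b$ be the set of minimizing controls for $q(b)$, rescaled as in Lemma 5.4. For small $\rho$, K2 and Lemma 5.4 show that:

- $\Gamma$ is compact with nonempty fibers;
- $d(q(b))/s$ is uniformly close to 1;
- $(w,R,v)\in\mathcal O$ for all $v\in\Gamma_b$, so these minimizers have labels.

By Lemma 5.1, the endpoint mapping of (5.1) is a submersion at the controls occurring in $\Sigma_m$. Indeed, variations of $v_2$ give all directions in $(\xi,z)$, and a variation of $v_1$ changes $y$. This property is open and is preserved by dilations. Hence, for small $\rho$, all our minimizers are normal.

Let $\mathbf e_1,\dots,\mathbf e_\nu$ be the standard basis of $\mathbb R^\nu$. Assign to the label $(\epsilon,j)$ the following vector of $\mathbb R^{n-1}$:

$$\Lambda=(\epsilon\,\mathbf e_j,-1)\ \text{ if }j\ge1,\qquad\Lambda=(0,1)\ \text{ if }j=0.$$

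This is a locally constant function on $\Gamma$. Extend it continuously to $B\times U$. In the trivial bundle with fiber $\mathbb R^n$ put

$$\sigma^0(b)=(w,\ R-1,\ s-\rho),\qquad\sigma(b,\mu)=\Big(\int\Lambda(b,\cdot)\,d\mu,\ \ d(q(b))-\rho\Big).$$

The mapping $\sigma^0$ is a translation with its zero inside the ball $B$, so its relative Euler class is nonzero.

We check that $\sigma+\tau\sigma^0\ne0$ over $\partial B$ in $\widehat\Gamma$, for all $\tau\ge0$. For $s=\rho/2$ and $s=2\rho$ this follows from the last component. For $R=R_\pm$ it follows from items 1 and 2 of Lemma 5.3. Now let $|w|_R=1-\eta$, and suppose $\sigma+\tau\sigma^0=0$. Take the scalar product of the first $\nu$ components with $w$. By item 3, $\tau=0$ and $\mu$ is carried by labels with $j=0$. But then $\int\Lambda\,d\mu=(0,1)\ne0$, a contradiction.

By compactness, (3.1) remains true for $\sigma-(\zeta,0)$, for every sufficiently small $\zeta\in\mathbb R^{n-1}$. Choose such a $\zeta$ outside the affine hull of any $n-1$ of the label vectors. This is possible because there are finitely many such hulls, each of dimension at most $n-2$.

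Lemma 3.1 gives $(b,\mu)\in\widehat\Gamma$ with $q(b)\in S_\rho$ and $\int\Lambda\,d\mu=\zeta$. By the choice of $\zeta$, the function $\Lambda$ takes at least $n$ values on $\Gamma_b$. $\square$

## 6 Conclusion

In terms of the invariant (2.1), Theorems 3.1, 4.1 and 5.1 together with K1 and K3 give the following values.

| Distribution | $\operatorname{mult}(\Delta,q_0)$ |
|---|---|
| SH(2) | $2$ |
| Analytic and free of step two, of rank $r$; in particular, on the motion group of $\mathbb R^r$ | between $\lfloor r^2/4\rfloor+1$ and $r(r+1)/2$ |
| Any analytic distribution in dimension $n$ | at most $n$ |
| The rank two distribution $\Delta_n$ at the origin, $n\ge3$ | $n$ |

Thus the synthesis of [1] has the least possible number of values. Among free distributions of step two, only those of rank two admit a two-valued synthesis, and in the analytic case the least achievable multiplicity has order $r^2$. Among analytic distributions in dimension $n\ge3$, the largest value of (2.1) is exactly $n$, and two controls suffice to attain it.

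We have not determined the exact value for free distributions of rank $r\ge3$. The upper bound concerns one initial point, and the metric that realizes it need not be left-invariant. In step greater than two, it does not count strictly abnormal minimizers.
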